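# Deadlock Resolution with Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized deadlock resolution problem we must kill a minimum weight set of transactions in an AND-OR wait-for graph so that all the others can finish. Deadlocks in practice are said to come from cycles of length 2 or 3. We ask how well the problem can be approximated on $n$-node graphs in which every directed cycle has length at most $\ell$, and we determine the exponent of $n$ for every $\ell$, assuming the Exponential Time Hypothesis (ETH).

For $\ell=2$ the problem is solvable in polynomial time. For $\ell=3$ we give a polynomial time $\sqrt n$-approximation, and more generally an $n^{1/(c+1)}$-approximation in time $2^{O(\log^c n)}$ for every rational constant $c\ge1$. Under ETH, none of these exponents can be improved. For $\ell\ge4$ there is no $n^{1-\varepsilon}$-approximation even in quasi-polynomial time, unless NP has subexponential algorithms.

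The lower bounds use two different weights, and this is necessary: with uniform weights there is an $(\ell-1)$-approximation. Finally, we show that the natural LP has integrality gap $n^{1-o(1)}$ already for $\ell=3$.

## 1 Introduction

Three cooks share a kitchen. The first holds the pan and needs the knife, the second holds the knife and needs the board, and the third holds the board and needs the pan. Nobody finishes until somebody abandons a dish, and we would like it to be the cheapest dish. Now imagine a very large kitchen, in which some cooks need every utensil on a list and others need any one of them. Suppose that no circle of waiting involves more than three cooks. Is it now easy to decide which dishes to abandon?

Jain, Hajiaghayi and Talwar [15] formulated this task for databases as the *generalized deadlock resolution problem* (GDR), following earlier work of Awerbuch and Micali [2]. The transactions are the nodes of a wait-for graph. An AND node waits for all of its out-neighbors, and an OR node waits for any one of them. For graphs with $n_a$ AND nodes and $n_o$ OR nodes, they obtained the ratio $O(\min\{n_a\log n,\ n_o\log n\log\log n\})$. They also showed that GDR is as hard to approximate as directed Steiner tree.

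Their paper reports a remark of Jim Gray that deadlocks in practice are caused by cycles of length 2 or 3. It notes that its $\Omega(\log n)$ lower bound, from set cover, already holds with cycles of length 3. Its algorithms make no use of short cycles. So for the case singled out as the practical one, the known bounds range from logarithmic to about linear. To our knowledge, the question of what short cycles do for the approximability of GDR has not been asked.

### 1.1 Our Results

The *circumference* of a directed graph is the length of its longest directed cycle. The table gives our results for weighted GDR. Here $\varepsilon>0$ is any constant and $c\ge1$ is any rational constant.

| Circumference at most | Time | Ratio achieved | Ratio ruled out |
|---|---|---|---|
| 2 | polynomial | $1$ | |
| 3 | polynomial | $\sqrt n$ | $n^{1/2-\varepsilon}$, under ETH |
| 3 | $2^{O(\log^c n)}$ | $n^{1/(c+1)}$ | $n^{1/(c+1)-\varepsilon}$, under ETH |
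| $\ell\ge4$ | polynomial or quasi-polynomial | $n$ (trivial) | $n^{1-\varepsilon}$, unless NP ⊆ SUBEXP |

Thus Gray's case is far harder than the logarithmic bound suggests. It is also the last case in which the exponent of the trivial ratio can be improved. With uniform weights the picture is different, and circumference $\ell$ allows an $(\ell-1)$-approximation.

The integrality gap of the natural LP was left open in [15]. We show that it is $n^{1-o(1)}$ even at circumference 3, so our algorithm does much better than any guarantee measured against that LP.

GDR contains the minimum monotone satisfying assignment problem (MMSA) [1]. Circuits of depth $t$ give graphs of circumference at most $t+1$. The hardness of depth 3, due to Dinur and Safra [10], therefore gives a $2^{\log^{1-o(1)}n}$ lower bound at circumference 4. For unbounded depth, Charikar, Naamad and Wirth [5] proved $n^{1/3-\varepsilon}$ hardness in the circuit size $n$, under an average-case conjecture. On the positive side, Chlamtáč, Makarychev and Vakilian [6] gave an $\tilde O(n^{1/3})$-approximation for depth at most 4, and an $\tilde O(n^{1-\delta_t})$-approximation with $\delta_t>0$ for every constant depth $t$.

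Our results show that bounded circumference behaves very differently from bounded depth. The reason is that one instance can be substituted into another, to any depth, while creating only new cycles of length 3.

The exponent $1/2$ comes from set cover measured by its number of sets. Nelson [16] gave a square-root approximation in this measure. Bonnet, Lampis and Paschos [4] studied its time trade-offs, and proved hardness for some positive exponent under ETH and the Projection Games Conjecture. We show that every instance of circumference 3 decomposes into nested hitting set problems. The algorithm must then keep the losses from multiplying along the nesting. It does so by giving each subproblem its own approximation factor, which depends on its size.

## 2 Problem Definition and Preliminary Results

Graphs are directed, with no loops or parallel edges, although both $(u,v)$ and $(v,u)$ may be present. Paths and cycles are directed and simple. A wait-for graph $G=(V,E)$ has $n$ nodes. Each node $v$ is an AND node or an OR node, and has a weight $w_v$ that is a nonnegative rational or $\infty$.

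A set $S\subseteq V$ of killed nodes is *feasible* if $V$ has an ordering, called a *schedule*, in which

- every AND node outside $S$ comes after all of its out-neighbors, and
- every OR node outside $S$ comes after at least one of its out-neighbors.

GDR asks for a feasible set of minimum weight, and we write $\mathrm{OPT}$ for this weight. A transaction that waits for nothing is an AND node. An OR node without outgoing edges has to be killed.

A *deadlock* is a nonempty set $H$ that contains all out-neighbors of each of its OR nodes and at least one out-neighbor of each of its AND nodes. A set $S$ is feasible if and only if it meets every deadlock. Indeed, the first node of a deadlock in any schedule must be killed. Conversely, if we kill $S$ and complete nodes for as long as possible, then any nodes left over form a deadlock.

A minimal deadlock $H$ is strongly connected, because a sink strong component of $G[H]$ is again a deadlock.

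### 2.1 Some Special Cases

**Proposition 1.** *GDR has a polynomial time $n$-approximation.*

*Proof.* Find the least $W\ge0$ such that the nodes of weight at most $W$ form a feasible set, and kill them. We have $\mathrm{OPT}\ge W$. ∎

**Proposition 2.** *GDR on graphs of circumference at most 2 can be solved in polynomial time.*

We prove this at the end of Section 4. The next proof uses a depth-first search argument that is familiar for undirected graphs of bounded circumference [3].

**Proposition 3.** *For $\ell\ge2$, GDR with uniform weights on graphs of circumference at most $\ell$ has a polynomial time $(\ell-1)$-approximation.*

*Proof.* Fix a depth-first search forest, and let $T_v$ be the subtree of $v$. Start with $S=\emptyset$ and process the nodes in postorder. If $T_v\setminus S$ contains a deadlock, let $H_v$ be a minimal one, and add to $S$ the node $v$ and its $\ell-2$ nearest proper ancestors (or all of them, if there are fewer). The condition can be tested by repeatedly discarding nodes that violate the definition of a deadlock.

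A minimal deadlock is strongly connected, so it lies in the subtree of its first discovered node. It therefore meets $S$ once that node has been processed. This shows that the final set $S$ is feasible. It also shows that $v\in H_v$.

We claim that the sets $H_v$ are disjoint, which gives $|S|\le(\ell-1)\mathrm{OPT}$. Suppose that $H_u$ meets $H_v$, where $u$ is processed later. Then $u$ is a proper ancestor of $v$, and $H_u$ contains a path from $T_v$ to $u$. Take a subpath from some $z\in T_v$ to some proper ancestor $a$ of $v$, whose inner nodes are neither in $T_v$ nor ancestors of $v$. Since $H_u$ avoids the nodes added at $v$, we have $z\ne v$, and $a$ is at least $\ell-1$ levels above $v$. Together with the tree path from $a$ to $z$, the subpath forms a cycle of length at least $\ell+1$, a contradiction. ∎

## 3 Hardness Results and Natural LP

ETH states that deterministic algorithms for 3SAT need time exponential in the number of variables. We write SUBEXP for $\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$. ETH implies NP ⊄ SUBEXP. Both theorems below hold even when every weight is $1$ or $n$.

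**Theorem 1.** *Assume ETH, and let $c\ge1$ and $\varepsilon>0$ be constants. No algorithm running in time $2^{O(\log^c n)}$ approximates GDR on graphs of circumference at most 3 within $n^{1/(c+1)-\varepsilon}$.*

**Theorem 2.** *Assume NP ⊄ SUBEXP, and let $\varepsilon>0$ be a constant. No quasi-polynomial time algorithm approximates GDR on graphs of circumference at most 4 within $n^{1-\varepsilon}$.*

Both reductions pass through the same intermediate problem. A *test system* consists of a set $\Omega$ of $M\ge2$ *tokens* and a nonempty collection of *tests*. Each test has a nonempty family of nonempty subsets of $\Omega$, called its *certificates*. Their union is the *scope* of the test. A set $A\subseteq\Omega$ *passes* if it contains a certificate of every test. Let $\kappa$ be the minimum size of a passing set.

### 3.1 Nesting Without Long Cycles

We turn a test system into a gadget of circumference $\ell\in\{3,4\}$. The gadget has an AND node $r$, its *root*, and an OR node for every token. Every token has an edge to $r$. The out-neighbors of $r$ are OR nodes called *guards*, defined as follows.

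- For $\ell=4$ there is one guard for each test. It has an edge to one new AND node for each certificate of the test. That AND node has edges to the tokens of the certificate.
- For $\ell=3$ there is one guard for each test and each subset $Z$ of its scope that meets all of its certificates. This guard has edges to the tokens of $Z$.

In both gadgets, a set $A$ of finished tokens allows all guards to finish before the root if and only if $A$ passes. This is immediate for $\ell=4$. For $\ell=3$, if $A$ contains a certificate of a test, then it meets every set $Z$ of that test. Otherwise the scope minus $A$ is a set $Z$ that $A$ misses.

Substituting a formula into itself is the standard way to amplify a gap for MMSA (see e.g. [1]). In GDR the unused nodes must also finish eventually. Joining them all to the top root would create long cycles, so we release them one level at a time.

Let $G_1$ be the gadget with weight 1 on the tokens and $\infty$ elsewhere, and let $n_1$ be its number of nodes. To build $G_{k+1}$, take a gadget in which all weights are $\infty$. For each of its tokens $\omega$:

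1. add a new copy of $G_k$, with root $r_\omega$;
2. add the edge $(\omega,r_\omega)$;
3. add an edge from every guard of $r_\omega$ to $\omega$.

The root and guards of $G_{k+1}$ are those of the top gadget.

**Lemma 1.** *The graph $G_k$ has at most $n_1M^k$ nodes and circumference at most $\ell$, and $\mathrm{OPT}(G_k)=\kappa^k$. Once its guards have finished, all other nodes can finish without any killing.*

*Proof.* The number of nodes is $n_1(1+M+\dots+M^{k-1})\le n_1M^k$. We prove the other claims by induction on $k$.

A token $\omega$ separates its copy of $G_k$ from the rest of $G_{k+1}$. So a cycle that lies neither in the top gadget nor in one copy consists of some $\omega$ and nodes of its copy. It leaves $\omega$ to $r_\omega$, and it returns to $\omega$ from a guard of $r_\omega$. The only in-neighbor of that guard is $r_\omega$, so the cycle has length 3.

Suppose that the guards have finished. Then the root can finish, followed by all tokens and all certificate nodes of the top gadget. The edges of step 3 now let the guards of every copy finish, and induction completes the rest.

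For the upper bound on OPT, let $A$ be a passing set of size $\kappa$. In $G_1$ we kill $A$. In $G_{k+1}$ we kill an optimal set in the copy of each $\omega\in A$, which lets $r_\omega$ and then $\omega$ finish. In both cases the guards can then finish, and hence so can all other nodes.

For the lower bound, take a feasible set of finite weight and a schedule for it. The top tokens that precede the root form a passing set $A$. In $G_1$ they must all be killed. In $G_{k+1}$, a token $\omega\in A$ is not killed, so it comes after $r_\omega$. Hence the nodes of its copy that are scheduled up to $r_\omega$ make no use of the edges to $\omega$. These nodes include all guards of $r_\omega$. The killed nodes in this copy therefore form a feasible set for $G_k$ alone, and they weigh at least $\kappa^k$. Summing over $A$ gives $\kappa^{k+1}$. ∎

Since $\kappa^k\le M^k<n$, we may replace $\infty$ by $n$ without changing the optimum.

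### 3.2 Test Systems with a Large Gap

We use two published results. The first is Dinur's PCP theorem of nearly linear length [9], combined with the degree reduction of [17].

**Fact 1.** *There are constants $\gamma>0$ and $B$, and a polynomial time map from 3-CNF formulas with $N_0$ clauses to 3-CNF formulas with $N\le N_0\,\mathrm{polylog}\,N_0$ clauses, with the following properties. Each variable of the output occurs in at most $B$ clauses. If the input is satisfiable, so is the output. Otherwise every assignment violates at least $\gamma N$ clauses of the output.*

We call the outputs *gap formulas*. By the sparsification lemma [14], ETH implies that satisfiability of gap formulas cannot be decided in time $2^{O(N^{1-\eta})}$ for any $\eta>0$.

The second result is the expander of Guruswami, Umans and Vadhan [12].

**Fact 2.** *For every constant $\lambda>0$ and all integers $2\le L\le U$, there are integers $D=O(\log U\log L)^{1+1/\lambda}$ and $R\le D^2L^{1+\lambda}$, and a map $\Gamma$ from a set of size $U$ to subsets of $\{1,\dots,R\}$ of size at most $D$, such that the images of any $k\le L$ distinct elements have a union of size at least $kD/2$. Each image can be computed in time $\mathrm{polylog}\,U$.*

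The next lemma combines these with known coding ideas. Its decoding step follows the list decoding and list recovery of tensor codes [11, 13]. The expander plays a role similar to that of dispersers in Umans's reductions [18].

**Lemma 2.** *Fix constants $\beta>0$ and $0<\delta<1$. Given a gap formula $\varphi$ with a sufficiently large number $N$ of clauses, in time $2^{O(N^\delta)}$ we can either find that $\varphi$ is unsatisfiable, or construct an integer $K\ge1$ and a test system such that:*

1. *$M\le N^{1+\beta+\delta}$, every scope has size at most $N^{\beta+\delta}$, and there are at most $2^{N^\delta}$ tests and certificates in all;*
2. *if $\varphi$ is satisfiable, then $\kappa\le K$;*
3. *if $\varphi$ is unsatisfiable, then $\kappa>N^\beta K$.*

*Proof.* Let $\lambda=\min\{1,\delta/(4\beta)\}$, and fix an integer $m$ with $(5+2/\lambda)/m<\delta/4$. Put
$$d=\lceil(3N)^{1/m}\rceil,\qquad t=\lceil\log^2N\rceil,\qquad L=\lceil N^\beta\rceil\, d.$$
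Let $\mathbb F$ be a prime field with $2d\le|\mathbb F|\le4d$. Name the variables of $\varphi$ by distinct strings in $[d]^m$, where $[d]=\{0,\dots,d-1\}$.

*Positions and labels.* For $1\le j\le m$, a *position of level $j$* is a pair $(u,s)\in[d]^{m-j}\times\mathbb F^{j-1}$. The number of positions is $Q=O(d^{m-1})=O(N/d)$. A *label* is a polynomial over $\mathbb F$ of degree less than $d$.

A 0/1 assignment $z$, extended by zeros to unused names, defines a label $P_{u,s}$ at every position. At level 1, the coefficient of $X^i$ in $P_{u,\emptyset}$ is $z_{ui}$. The higher levels are defined by the following rule, for $i\in[d]$ and $\sigma\in\mathbb F$:
$$\text{the coefficient of }X^i\text{ in }P_{u,s\sigma}\text{ equals }P_{ui,s}(\sigma).\tag{1}$$
Conversely, any labels at level 1 define truth values: the variable $ui$ is true if the coefficient of $X^i$ at $(u,\emptyset)$ is 1, and false otherwise.

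*Tokens.* Apply Fact 2 to the $U=|\mathbb F|^d$ labels. Then $D\le d^{1+1/\lambda}\,\mathrm{polylog}\,N$, and so for large $N$,
$$R\le N^{\beta+\delta/4}d^{\,5+2/\lambda}\le N^{\beta+\delta/2}.$$
A token is a position paired with a number in $\{1,\dots,R\}$. The tokens *of* a label $P$ at a position $\pi$ are $\{\pi\}\times\Gamma(P)$. Set $K=QD$.

*Tests.* There is one test for each choice of sequences $Y_1,\dots,Y_{m-1}\in\mathbb F^t$ and a sequence of $t^m$ clauses. The test *reads* a position $(u,s)$ of level $j$ if $u$ is a prefix of a variable in one of its clauses and $s\in Y_1\times\dots\times Y_{j-1}$. It reads at most $q=3mt^{2m}$ positions. If it reads $(ui,s)$ at level $j<m$, then it also reads $(u,s\sigma)$ for every $\sigma\in Y_j$.

A labeling of the positions read is *accepted* if (1) holds for all these pairs and its truth values satisfy the chosen clauses. Each accepted labeling gives one certificate, consisting of the tokens of its labels. If some test has no accepted labeling, then $\varphi$ is unsatisfiable and we stop.

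There are $QR$ tokens, and each scope has at most $qR$ of them. There are $2^{\mathrm{polylog}\,N}$ tests, each with at most $|\mathbb F|^{dq}\le2^{N^{\delta/2}}$ labelings. This proves (1) of the lemma and the time bound. The tokens of all the labels defined by a satisfying assignment form a passing set, which proves (2).

*Soundness.* Suppose that $\varphi$ is unsatisfiable, and that some $A$ with $|A|\le N^\beta K$ passes. Call a position *crowded* if $A$ has at least $LD/2$ tokens there. At most $2Q/d=O(N/d^2)$ positions are crowded. The *list* of an uncrowded position consists of the labels whose tokens at that position all lie in $A$. By Fact 2 it has fewer than $L$ members. Crowded positions get the empty list.

Choose a test uniformly at random. We show that each of three events has probability $o(1)$.

(a) *The test reads a crowded position.* At most $Bd^j$ clauses contain a variable with a given prefix of length $m-j$. So a fixed position of level $j$ is read with probability at most
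$$t^m\,\frac{Bd^j}{N}\Big(\frac t{|\mathbb F|}\Big)^{j-1}\le\frac{Bt^{2m}d}{N}.$$
The event therefore has probability $O(t^{2m}/d)$.

(b) *The test reads a position of some level $j<m$ whose list has two distinct labels that agree on all of $Y_j$.* The set of positions read at level $j$ is independent of $Y_j$. Two distinct labels agree on less than half of $\mathbb F$. So the probability is at most $qL^22^{-t}$.

To define the third event, fix $Y_1,\dots,Y_{m-1}$. The test reads at most $t^{m-1}$ positions of level $m$, and these do not depend on the clauses. Take any labeling of them from their lists. Extend it downward, for $j=m-1,\dots,1$, to all positions $(ui,s)$ of level $j$ with $s\in Y_1\times\dots\times Y_{j-1}$. Give such a position the first label in its list that satisfies equation (1) for every $\sigma\in Y_j$, or the zero polynomial if there is none. The labels at level 1 then give a truth assignment. We obtain at most $L^{t^{m-1}}$ *decoded assignments*, which do not depend on the chosen clauses.

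(c) *Some decoded assignment satisfies all the chosen clauses.* The probability is at most
$$L^{t^{m-1}}(1-\gamma)^{t^m}=\big(L(1-\gamma)^t\big)^{t^{m-1}}.$$

Since $L$ is polynomial in $N$, all three bounds are $o(1)$. Fix a test for which none of the events occurs. The set $A$ contains the certificate of an accepted labeling of this test. As (a) fails, all labels of this labeling lie in their lists. Start the decoding from its labels of level $m$. As (b) fails, downward induction shows that the decoding reproduces the labeling at every position read. The decoded assignment then satisfies all the chosen clauses, so (c) occurs, a contradiction. ∎

### 3.3 Proofs of Theorems 1 and 2

Apply Lemma 2 to a gap formula, and build the gadget for $\ell=3$ or $\ell=4$. Put $\bar M=N^{1+\beta+\delta}$, and let $k$ be the least integer with $\bar M^{\delta k}\ge n_1$. By Lemma 1, the number $n$ of nodes of $G_k$ satisfies
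$$n\le\bar M^{(1+\delta)k}\qquad\text{and}\qquad\log n=O(\log n_1+\log N).$$
If the formula is satisfiable, then $\mathrm{OPT}(G_k)\le K^k$. Otherwise
$$\mathrm{OPT}(G_k)>N^{\beta k}K^k\ge n^{\rho}K^k,\qquad\text{where }\rho=\frac{\beta}{(1+\delta)(1+\beta+\delta)}.$$
Hence an $n^\rho$-approximation decides satisfiability.

*Proof of Theorem 1.* For $\ell=3$, each test has at most $2^{N^{\beta+\delta}}$ guards. So $G_k$ has size $2^{O(N^{\beta+\delta})}$ and can be built in that time. Set $\beta=1/c-2\delta$. As $\delta\to0$ we have $\rho\to1/(c+1)$, so we can fix $\delta$ with $\beta>0$ and $\rho\ge1/(c+1)-\varepsilon$. The supposed algorithm would decide gap formulas in time $2^{O(N^{c(\beta+\delta)})}=2^{O(N^{1-c\delta})}$, contradicting ETH. ∎

*Proof of Theorem 2.* For $\ell=4$, the graph $G_k$ has size $2^{O(N^\delta)}$ and can be built in that time, for any constant $\beta$. Set $\beta=2/\varepsilon$. Then $\rho\ge1-\varepsilon$ for all sufficiently small $\delta$. An algorithm running in time $2^{O(\log^cn)}$ would decide gap formulas in time $2^{O(N^{c\delta})}$ for every such $\delta$. This gives NP ⊆ SUBEXP. ∎

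### 3.4 Natural LP and Its Integrality Gap

The relaxation called LP 1 in [15] minimizes $\sum_vw_vx_v$ subject to $x\ge0$ and $\sum_{v\in H}x_v\ge1$ for every minimal deadlock $H$. Its gap is at most $n$, since we can kill every node with $x_v\ge1/n$. A gap of $n^{1-\varepsilon}$ is sketched in [6] for a different relaxation of MMSA, with depth growing as $\varepsilon\to0$. For LP 1, triangles suffice.

**Theorem 3.** *For infinitely many $n$, there is an $n$-node weighted instance of circumference 3 on which LP 1 has integrality gap $n^{1-O(1/\log\log n)}$.*

*Proof.* Take $M=2a$ tokens and a single test, whose certificates are all sets of $a+1$ tokens. Build $G_k$ with $\ell=3$ and $k=M$. Then $\mathrm{OPT}=(a+1)^M$ and $M^M\le n\le2^{M+1}M^M$. Every guard has edges to at least $a$ tokens of its own gadget.

By Lemma 1 the guards of $G_k$ form a feasible set, so every deadlock contains one of them. A deadlock that contains a guard also contains at least $a$ tokens of that gadget. For each such token $\omega$ above the bottom level, it contains $r_\omega$, and hence a guard of $r_\omega$. By induction, every deadlock contains at least $a^M$ nodes of weight 1.

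Setting $x_v=a^{-M}$ on the $M^M$ nodes of weight 1 is therefore feasible, and it costs $2^M$. The gap is at least $(M/4)^M\ge n/(2\cdot8^M)$, where $M=O(\log n/\log\log n)$. ∎

## 4 Approximation Algorithms

In this section we match Theorem 1.

**Theorem 4.** *For every rational constant $c\ge1$, GDR on graphs of circumference at most 3 has a deterministic $n^{1/(c+1)}$-approximation running in time $2^{O(\log^cn)}$. In particular, it has a polynomial time $\sqrt n$-approximation.*

Subsection 4.1 gives a hitting set subroutine, and Subsection 4.2 describes the structure of the graphs. Subsection 4.3 combines the two.

### 4.1 Hitting Set with Individual Factors

We need a hitting set algorithm that loses a different factor on each item. It combines the greedy algorithm with the sorting and grouping technique of Cygan, Kowalik, Pilipczuk and Wykurz [8].

**Lemma 3.** *Consider a hitting set instance with at most $n$ items and at most $n^2$ nonempty sets. Let item $i$ have a price $p_i\in[0,\infty]$ and a factor $\alpha_i\ge1$, where $\sum_i\alpha_i^{-(c+1)}\le1$. In time $2^{O(\log^cn)}$ we can find a hitting set $T$ such that every hitting set $T^*$ satisfies*
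$$p(T)\le\sum_{i\in T^*}\alpha_ip_i.$$

*Proof.* We may assume that some hitting set has finite price, and discard the items of infinite price. Let $\Delta=1+2\ln n$. Call an item *critical* if $\alpha_i<\Delta$. Class $j\ge0$ consists of the critical items with $2^j\le\alpha_i<2^{j+1}$, and $m_j$ denotes its size. Sort each class by nondecreasing price, and cut it into consecutive groups of $g_j=\max\{1,2^{j-1}\}$ items. The last group may be smaller.

A *guess* chooses, in each class, a union of groups intersected with a prefix of the sorted order. For each guess we hit the remaining sets greedily with noncritical items, if that is possible. We return the cheapest result.

Fix $T^*$. In each class, consider the groups that meet $T^*$, cut off after the last item of $T^*$. In class 0 this gives exactly the items of $T^*$. In a class $j\ge1$, each chosen group but the last costs at most $g_j$ times the price of an item of $T^*$ in the next chosen group. The truncated last group costs at most $g_j$ times the price of the last item of $T^*$. So each critical $i\in T^*$ is charged at most $2g_jp_i\le\alpha_ip_i$.

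This guess contains every critical item of $T^*$, so the noncritical items of $T^*$ hit the remaining sets. Greedy pays at most $\Delta$ times their price [7], and their factors are at least $\Delta$. This proves the guarantee.

There are at most $\prod_j(m_j+1)2^{\lceil m_j/g_j\rceil}$ guesses. An item $i$ of class $j$ has $1/g_j\le4/\alpha_i$, and so
$$\sum_j\frac{m_j}{g_j}\le4\sum_{i\text{ critical}}\frac1{\alpha_i}\le4\Delta^c\sum_i\alpha_i^{-(c+1)}\le4\Delta^c.$$
There are $O(\log\Delta)$ classes, and each has $m_j\le\Delta^{c+1}$. The number of guesses is thus $2^{4\Delta^c+O(\log^2\Delta)}=2^{O(\log^cn)}$. ∎

### 4.2 Hubs and Pieces

Let $G$ be strongly connected, with $n\ge2$ and circumference at most 3. Fix a node $h$, the *hub*. The strong components of $G-h$ are the *pieces*. An *entry* of a piece $C$ is a node of $C$ with an incoming edge from $V\setminus C$. An *exit* is a node of $C$ with an outgoing edge to $V\setminus C$. Every piece has an entry and an exit. A *cross edge* joins two different pieces.

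**Lemma 4.**

1. *A path in $G-h$ from an entry of a piece to an exit of a piece has at most one edge.*
2. *If $(x,y)$ is a cross edge, then $x$ is the only entry of its piece, $y$ is the only exit of its piece, and $(h,x),(y,h)\in E$.*
3. *No piece has both an incoming and an outgoing cross edge.*
4. *Every cycle either lies in $G[C\cup\{h\}]$ for one piece $C$, or is the triangle $h\to x\to y\to h$ of a cross edge $(x,y)$.*

*Proof.* Order the pieces so that cross edges go forward. Let $a$ be an entry of $C$, with an in-neighbor $u\notin C$. Take a path from $h$ to $u$, which is trivial if $u=h$. Its nodes other than $h$ reach $u$ in $G-h$, so they lie in pieces before $C$. Thus there is a path from $h$ to $a$ whose inner nodes lie in earlier pieces. Symmetrically, every exit has a path to $h$ whose inner nodes lie in later pieces. Every path as in (1) therefore extends to a cycle through $h$, which proves (1).

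Let $(x,y)$ be a cross edge. Take any entry $a$ of the piece of $x$ and any exit $b$ of the piece of $y$. There is a path from $a$ to $b$ through $(x,y)$ within these two pieces, so (1) gives $a=x$ and $b=y$. The cycle that extends this path must be $h\to x\to y\to h$. This proves (2).

If a cross edge also entered the piece of $x$, it would be an edge $(u,x)$, and $u$ would be an entry by (2). The path $u\to x\to y$ would contradict (1). This proves (3).

A cycle that uses a cross edge must contain $h$, so it is the triangle of that edge. Any other cycle meets only one piece. This proves (4). ∎

Call a piece *upper* if cross edges leave it, and *lower* if cross edges enter it. In both cases all its cross edges meet it in a single node, its *port*.

**Lemma 5.** *The hub can be chosen so that every piece has at most $2n/3$ nodes.*

*Proof.* Choose $h$ so that its largest piece $C$ is as small as possible, and suppose that $|C|>2n/3$.

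If $C$ has a unique entry or a unique exit, call it $a$. Every strong component of $G-a$ then lies in $C\setminus\{a\}$ or in $V\setminus C$. Both sets are smaller than $C$, a contradiction.

So $C$ has at least two entries and at least two exits. By Lemma 4(1), each entry has an edge to each exit other than itself, and this edge is the only such path in $C$.

Suppose that no node is both an entry and an exit. Among all paths in $C$ from an exit to an entry, take a shortest one, say from $b$ to $a$. Its inner nodes are neither entries nor exits. Adding an entry $a'\ne a$ at its start and an exit $b'\ne b$ at its end gives a path that violates Lemma 4(1).

Hence some node $a$ is both an entry and an exit. Let $b\ne a$ be any entry and $b'\ne a$ any exit. Then $b=b'$, since otherwise $b\to a\to b'$ violates Lemma 4(1). The set of entries and the set of exits therefore both equal $\{a,b\}$.

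Let $C_a$ be the strong component of $a$ in $G[C]-b$, and let $C_b$ be that of $b$ in $G[C]-a$. A common node would give a path from $a$ to $b$ in $C$ that avoids the edge $(a,b)$. So these sets are disjoint, and we may assume $|C_b|\le|C|/2$. In $G-a$, the set $C\setminus\{a\}$ can be entered and left only at $b$. Every strong component of $G-a$ thus lies in $C\setminus\{a\}$ or in $(V\setminus C)\cup C_b$. The latter set has at most $n-|C|/2<|C|$ nodes, again a contradiction. ∎

### 4.3 The Recursive Algorithm

It is convenient to choose edges instead of nodes. An edge set $F$ *serves* an AND node if it contains all its outgoing edges, and serves an OR node if it contains at least one. A *plan* is an acyclic edge set. Its *cost* is the total weight of the nodes it does not serve.

The unserved nodes of a plan form a feasible set, as a reverse topological order shows. Conversely, given a feasible set $S$ and a schedule, the edges from nodes outside $S$ to earlier nodes form a plan of cost at most $w(S)$. So OPT is the minimum cost of a plan. Moreover, some optimal plan serves the tail of each of its edges.

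We use two operations.

- To *grant* an edge that lies on no cycle, delete it, and give its tail weight 0 if the tail is an OR node. The edge is added back to whatever plan we find. This does not change the optimum.
- To *forbid* an edge, delete it, and if its tail is an AND node, turn the tail into an OR node with no outgoing edges. The new optimum is the minimum cost of a plan that avoids the edge.

In both cases a plan of the new graph gives a plan of the old graph with the same cost. Neither operation increases the circumference.

Let $\theta=1/(c+1)$. We show by induction that for $n\ge2$ the algorithm below finds a plan of cost at most $(n-1)^\theta\,\mathrm{OPT}$. We may assume that OPT is finite. If the algorithm finds no plan of finite cost, it returns the empty plan.

Graphs with at most four nodes are solved exactly. If $G$ is not strongly connected, we grant the edges between its strong components and solve each component separately. Otherwise we choose a hub $h$ as in Lemma 5.

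**Modes.** We try every way of treating the hub, and return the best result. In the first mode we pay $w_0=w_h$, and no piece is *obliged*. In the other modes $w_0=0$.

- If $h$ is an AND node, there is one other mode. In it, every piece that receives an edge from $h$ is obliged.
- If $h$ is an OR node, there is one other mode for each piece that receives an edge from $h$. In it, only that piece is obliged.

**Local plans.** For a piece $C$, let $E_C$ consist of the edges with tail in $C$ and the edges from $h$ to $C$. These sets partition $E$. A *local plan* for $C$ is an acyclic subset of $E_C$. If $C$ is obliged, we also require it to contain all edges from $h$ to $C$ when $h$ is an AND node, and at least one when $h$ is an OR node. Its cost is the weight of the unserved nodes of $C$.

We now define which local plans are *safe*.

- For an upper piece with port $x$, the plan must not contain both $(h,x)$ and a cross edge.
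- For a lower piece with port $y$, the plan must not contain $(y,h)$.
- For any other piece, every local plan is safe.

Finding local plans is again GDR, on the node set $C\cup\{h\}$. The hub keeps its type, and gets weight $\infty$ if $C$ is obliged and 0 otherwise. Cross edges lie on no cycle of $E_C$, so to find an unrestricted local plan we grant them. For a safe plan of a lower piece we forbid $(y,h)$. For a safe plan of an upper piece we take the better of two calls. One grants the cross edges and forbids $(h,x)$, and the other forbids the cross edges. Over all modes, this makes at most six recursive calls per piece.

Let $s_C$ be the cost of the best safe plan found for $C$ in the current mode. Let $b_C\le s_C$ be the cost of the best local plan found, safe or not. A call that returns infinite cost contributes $\infty$. By induction, $s_C$ and $b_C$ are within a factor $|C|^\theta$ of the corresponding optima. We skip the mode if some $b_C$ is infinite.

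**Combining the pieces.** Form a hitting set instance whose items are the pieces, with
$$p_C=s_C-b_C,\qquad\alpha_C=\Big(\frac{n-1}{|C|}\Big)^{\theta}.$$
Write $C(v)$ for the piece of $v$. Each upper port $x$ contributes sets as follows.

- If $x$ is an AND node, it contributes $\{C(x),C(y)\}$ for every cross edge $(x,y)$.
- If $x$ is an OR node, it contributes one set, consisting of $C(x)$ and the pieces $C(y)$ for all cross edges $(x,y)$.

Since $\sum_C\alpha_C^{-(c+1)}=\sum_C|C|/(n-1)=1$, Lemma 3 applies. Let $T$ be its output. Use the safe plan for each piece in $T$, and the best plan for every other piece. If an upper piece outside $T$ has an OR port, replace the cross edges of its plan by a single cross edge into a piece of $T$. Such an edge exists because $T$ is a hitting set, and it serves the port. Let $F$ be the union of these local plans.

*Proof of Theorem 4.* We first check that $F$ is acyclic. A cycle in $G[C\cup\{h\}]$ would lie in one local plan, which is impossible. By Lemma 4(4), it remains to consider the triangle of a cross edge $(x,y)\in F$. If $C(x)\in T$, then safety gives $(h,x)\notin F$. Otherwise $C(y)\in T$ by construction, and safety gives $(y,h)\notin F$.

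Outside the first mode, the obligations ensure that $F$ serves $h$. Hence
$$\mathrm{cost}(F)\le w_0+\sum_Cb_C+p(T).$$

Let $F^*$ be an optimal plan that serves the tail of each of its edges. If it does not serve $h$, consider the first mode. Otherwise consider one of the other modes whose obligations it meets. Each $F^*\cap E_C$ is then a local plan, say of cost $f_C$, and $\mathrm{OPT}=w_0+\sum_Cf_C$.

Let $T^*$ be the set of pieces for which $F^*\cap E_C$ is safe. We claim that $T^*$ is a hitting set. Let $x$ be the port of an upper piece outside $T^*$. Then $F^*$ contains $(h,x)$ and some cross edge from $x$. If $x$ is an AND node, then $F^*$ contains all cross edges from $x$, since it serves $x$. For each cross edge $(x,y)\in F^*$, acyclicity gives $(y,h)\notin F^*$, and so $C(y)\in T^*$. This proves the claim.

We have $b_C\le|C|^\theta f_C$ for all $C$, and $s_C\le|C|^\theta f_C$ for $C\in T^*$. By Lemma 3, and since $\alpha_C\ge1$,
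$$
\begin{aligned}
\mathrm{cost}(F)&\le w_0+\sum_Cb_C+\sum_{C\in T^*}\alpha_C(s_C-b_C)\\
&\le w_0+\sum_{C\notin T^*}b_C+\sum_{C\in T^*}\alpha_Cs_C\\
&\le w_0+\sum_C\alpha_C|C|^\theta f_C\;\le\;(n-1)^\theta\,\mathrm{OPT}.
\end{aligned}
$$

It remains to bound the running time. A hub step on $n\ge5$ nodes creates graphs with at most $2n/3+1\le13n/15$ nodes, so there are $O(\log n)$ levels of hub steps. A piece $C$ creates at most six graphs, each with at most $2|C|$ nodes. The total number of nodes thus grows by a factor of at most 12 per level, and the number of calls is polynomial. Each call finds its hub by trying all nodes, and applies Lemma 3 in at most $n$ modes. The total time is $2^{O(\log^cn)}$. ∎

*Proof of Proposition 2.* At circumference 2 there are no cross edges, by Lemma 4(2). Every hitting set instance is empty, and we take $T=\emptyset$. By induction each $b_C$ is optimal, and so the algorithm is exact. ∎

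## 5 Discussion

Our lower bounds need assumptions stronger than P ≠ NP. For circumference 3 this is hard to avoid. By Theorem 4, if an $n^\varepsilon$-approximation were NP-hard for some $\varepsilon>0$, then NP would have quasi-polynomial time algorithms. We know of no such obstacle at circumference 4, and we leave open whether Theorem 2 holds for polynomial time algorithms under P ≠ NP alone.
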